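\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Bd}{\mathit{Bd}}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\reduce}{\mathit{reduce}}
\newcommand{\alg}{\texttt{Compute-Cover}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\TopK}{\textsc{Top-}$K$}
\newcommand{\size}{\|\mathcal{I}\|}

\begin{document}

\title{Tree Projections and Constraint Optimization Problems:\\ Removing the Parameter}
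\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tree projection arranges portions of some given views of a constraint satisfaction problem into an equivalent acyclic instance. Finding one is NP-hard. Gottlob, Greco and Scarcello considered objectives that combine totally ordered weights by one commutative, associative and monotone operator. They gave a fixed-parameter algorithm that either computes an optimal solution or concludes that no tree projection covers the scopes of the constraints and of the weight functions. Their parameter is the number of weight functions.

We remove the parameter for all such operators, counting operations on weights at unit cost as they do. If the tree projection exists, a deterministic algorithm finds an optimal solution in polynomial time without being given the tree projection. If nothing is promised, a zero-error randomized algorithm either finds an optimal solution or disproves the existence of the tree projection, in expected polynomial time. This second algorithm can be made deterministic for strictly monotone operators, such as addition, and for minimum, maximum, truncated addition and multiplication of nonnegative numbers. The best $K$ solutions can be listed with polynomial delay under the same conditions, the delay being an expected one in the randomized case.

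The algorithms also compute Pareto fronts for partially ordered weights, in time polynomial in the input size and in a bound on the antichains of partial sums of weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Optimization in Constraint Satisfaction Problems}

An instance of the constraint satisfaction problem (CSP) asks for an assignment of values to variables that satisfies a list of constraints. When some solutions are preferable to others, the instance is equipped with a \emph{valuation function}
\[
\F=f_1\oplus\dots\oplus f_m,
\]
where each \emph{weight function} $f_i$ depends on some of the variables, and $\oplus$ is a commutative, associative and monotone operator on an ordered set of weights. Weighted, fuzzy and probabilistic CSPs correspond to different choices of $\oplus$~\cite{SFV95,BMR97}. The problem \Max\ asks for a best solution, and \TopK\ asks for the $K$ best ones, in order.

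Both problems are NP-hard. They become tractable, whatever the operator, when a suitable decomposition of the instance is available to guide a dynamic program~\cite{KDLD05,GGS09}.

\subsection{Tree Projections and Promise-Free Algorithms}

Tree projections~\cite{GS84} describe such decompositions in a uniform way. The input includes a set $\V$ of \emph{views}. Each view lists some assignments to a set of variables, among which are the restrictions of all solutions. A tree projection is a tree decomposition of the instance in which every bag is contained in some view. Bounded treewidth and bounded generalized hypertree width are special cases. Since a bag may be any subset of a view, deciding whether a tree projection exists is NP-hard~\cite{GMS09}.

One therefore looks for algorithms that never construct the tree projection. A \emph{promise} algorithm has to be correct only when a tree projection exists. A \emph{promise-free} algorithm has to be correct on every input, but it may answer \texttt{FAIL} if there is no tree projection. For satisfiability, local consistency yields polynomial-time algorithms of both kinds~\cite{CD05,GS17}.

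Gottlob, Greco and Scarcello~\cite{GGS17} extended this approach to optimization. Their algorithm propagates weights along the parse tree of a parenthesized expression for $\F$. It is polynomial, but it is guaranteed to succeed only if the parse tree fits the unknown tree projection. By trying all parenthesizations, they obtain promise-free algorithms for \Max\ and \TopK\ whose time and delay are $g(m)\cdot\size^{O(1)}$, where $\size$ is the input size and $g$ grows at least exponentially~\cite[Theorems~4.12 and~4.13]{GGS17}. This gives no polynomial bound in the common situation where every variable, or every constraint, carries a weight function.

For additive weights, other techniques have since become available. The closest to this paper is the \emph{container method} of Abrishami, Chudnovsky, Pilipczuk, Rz\k{a}\.zewski and Seymour~\cite{ACPRS21}. It finds maximum-weight induced subgraphs when only supersets of the bags of a decomposition are known. Its correctness proof follows a canonical optimum, selected by lexicographic tie-breaking. Such tie-breaking is not compatible with a general monotone operator, which may turn a strict inequality into an equality (Example~\ref{ex:ties}).

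\subsection{Contributions}

We show that the parameter $m$ is unnecessary. Throughout, the tree projection has to cover the scopes of the weight functions as well as those of the constraints, and operations on weights have unit cost. Both conventions are those of~\cite{GGS17}.

\begin{itemize}
\item[$\rhd$] We give a deterministic polynomial-time promise algorithm for \Max\ that works for every operator $\oplus$ on totally ordered weights (Theorem~\ref{thm:promise}). It accesses the weights only by combining and comparing them.

\item[$\rhd$] We give a promise-free algorithm for the same operators that never errs and runs in expected polynomial time (Theorem~\ref{thm:main}). It is deterministic for strictly monotone operators and for the usual operators of valued CSPs. Both results extend to \TopK\ (Corollary~\ref{cor:total}). The answer \texttt{FAIL} is decided beforehand by a deterministic test that does not look at the data, so an enumeration is never interrupted.

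\item[$\rhd$] We prove these theorems for partially ordered weights, where the task is to find a solution for each maximal value. The running time is then polynomial in $\size$ and in a bound $q$ on the antichains of partial sums. In particular, any fixed number of additive criteria with polynomially bounded integer weights can be handled in deterministic polynomial time (Corollary~\ref{cor:multi}). Multi-criteria optimization was proposed as a research direction in~\cite{GGS17}.
\end{itemize}

The table that we compute is organized as in the container method. Its analysis has two new parts. The first repairs an arbitrary solution along the unknown tree and needs no tie-breaking. The second certifies the result when no tree is promised. It discards a partial solution only in favor of one that is at least as good and has a strictly larger random score. This is safe for every choice of scores, and an argument from smoothed analysis shows that few partial solutions remain.

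We do not obtain a promise-free algorithm that is deterministic and polynomial for \emph{all} operators. Moreover, expressions that nest several different operators, which are also studied in~\cite{GGS17}, are outside our scope.

\paragraph{Organization} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:framework} introduces valuation functions and proves the structural facts that we need. The algorithms are presented and analyzed in Section~\ref{sec:main}. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} states some open questions. A probabilistic lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Constraints and Views}
Let $\Var=\{X_1,\dots,X_n\}$ be the variables, with $n\ge1$, and let $\U=\{0,\dots,d-1\}$ be the domain. An assignment is treated as a set of variable--value pairs, and $\theta[A]$ is the restriction of $\theta$ to $A$. A constraint consists of a nonempty scope and an explicit list of allowed assignments to that scope. A \emph{solution} is an assignment to $\Var$ that satisfies every constraint.

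A \emph{view} is a set $w\subseteq\Var$ together with an explicit list $R_w$ of assignments to $w$. We assume that
\begin{equation}\label{eq:legal}
\theta[w]\in R_w\qquad\text{for every solution $\theta$ and every view $w\in\V$.}
\end{equation}
This is one of the two conditions that define a legal database in~\cite{GGS17}; we do not need the other. Let $N=\sum_{w\in\V}|R_w|$. We assume $N\ge1$, since otherwise there are no views or no solutions.

\paragraph{Tree Projections}
Let $G$ be a graph on $\Var$. For $A\subseteq\Var$, let $\partial A$ be the set of variables outside $A$ that have a neighbor in $A$. For a view $w$, a \emph{$w$-component} is the vertex set of a connected component of $G-w$. Note that $\partial C\subseteq w$ for every $w$-component $C$.

\begin{defn}
A \emph{tree projection} of $(G,\V)$ is a tree whose nodes $t$ are labeled by \emph{bags} $\chi(t)\subseteq\Var$ and by views $w_t\supseteq\chi(t)$, such that every edge of $G$ lies in some bag and, for every variable, the nodes whose bags contain it form a nonempty subtree.\hfill$\Box$
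\end{defn}

\paragraph{Combinatorial Tools}
We use two classical results. By Dilworth's theorem~\cite{D50}, a finite partial order with no antichain of more than $q$ elements can be partitioned into at most $q$ chains. The isolation lemma~\cite{MVV87} concerns a finite set $E$ whose elements receive independent uniform scores in $\{1,\dots,L\}$. It states that any fixed nonempty family of subsets of $E$ has a unique member of maximum total score with probability at least $1-|E|/L$.

\section{Valuation Functions and Basic Results}\label{sec:framework}

\subsection{Formal Framework}

\begin{defn}
A \emph{weight structure} is a commutative monoid $(\D,\oplus,\mathbf 0)$ with a partial order $\le$ such that $a\le b$ implies $a\oplus c\le b\oplus c$. It is \emph{strict} if, moreover, $a<b$ implies $a\oplus c<b\oplus c$. A \emph{weight function} maps the assignments to a nonempty set of variables, its scope, into $\D$. A \emph{valuation function} is an expression $\F=f_1\oplus\dots\oplus f_m$ built from weight functions.

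We say that $\F$ has \emph{width at most $q$} if, for every $J\subseteq\{1,\dots,m\}$, the set
$\{\bigoplus_{i\in J}f_i(\theta)\mid\theta\in\U^{\Var}\}$
has no antichain of more than $q$ elements.\hfill$\Box$
\end{defn}

The setting of~\cite{GGS17} is the case of a total order, where $q=1$. Indeed, for a total order, their requirement that $\oplus$ distribute over $\max$ is equivalent to monotonicity. A missing neutral element can be adjoined and declared comparable only to itself; this affects neither strictness nor width. A constant weight function can be given any single variable as its scope.

An \emph{instance} $\mathcal I$ consists of the constraints, the views and $\F$. Its size $\size$ is at least $n+d+m+N$. Evaluating a weight function, applying $\oplus$ and comparing two weights each take one step. Every element of $\D$ that our algorithms compute combines at most $m$ values of weight functions.

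A set $Q$ of solutions is a \emph{cover} if for every solution $\theta$ there is $\theta'\in Q$ with $\F(\theta')\ge\F(\theta)$. Call $a\in\D$ a \emph{maximal value} if it is maximal among the values of the solutions. Then $Q$ is a cover if and only if it attains every maximal value. So a cover yields the Pareto front, and it is empty exactly when there is no solution.

Suppose that the order is total and that a set $O\subseteq\Var$ of output variables is given. Rank each restriction of a solution to $O$ by the best value of a solution extending it. The problem \Max\ asks for a restriction of highest rank, or for the answer that there is no solution. The problem \TopK\ asks for the first $K$ restrictions in order of rank, or for all of them if there are fewer; $K$ is written in binary. Clearly, a cover solves \Max.

From now on, $G$ is the graph in which two variables are adjacent if they occur together in the scope of a constraint or of a weight function. Our promise is the following.
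\begin{itemize}
\item[\textbf{(TP)}] \emph{The pair $(G,\V)$ has a tree projection.}
\end{itemize}
The promise in~\cite[Theorem~4.12]{GGS17} is that some parenthesization of $\F$ has an \emph{embedding}. By definition, an embedding comes with a tree projection covering the scopes of all constraints and weight functions; see also~\cite[Theorem~4.10]{GGS17}. Hence their promise implies (TP), and disproving (TP) disproves their promise.

We shall also run our algorithms on \emph{variants} of an instance. In a variant, unary constraints may be added, and $\F$ may be replaced by another valuation function whose scopes are cliques of $G$. The graph $G$ and the views are kept unchanged. Condition~\eqref{eq:legal} still holds, and the proofs below use only that every scope is a clique of $G$. Thus all results apply to variants.

\subsection{Subproblems and Exchanges}

A \emph{subproblem} is a pair $P=(A,\alpha)$, where $\emptyset\ne A\subseteq\Var$ and $\alpha$ is an assignment to $\partial A$. Every scope that meets $A$ is a clique, so it is contained in $A\cup\partial A$. Let $\Sol(P)$ be the set of assignments $\gamma$ to $A$ such that $\alpha\cup\gamma$ satisfies all constraints whose scopes meet $A$. Let $\F_P(\gamma)$ be the $\oplus$-sum of $f_i(\alpha\cup\gamma)$ over the weight functions whose scopes meet $A$. The subproblem $(\Var,\emptyset)$ is the instance itself. We write $\theta\lhd\gamma$ for the result of overwriting $\theta$ with $\gamma$.

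\begin{lemma}\label{lem:exchange}
Let $\theta$ be a solution and let $P=(A,\theta[\partial A])$ be a subproblem. Then $\theta[A]\in\Sol(P)$, and $\theta\lhd\gamma$ is a solution for every $\gamma\in\Sol(P)$. If moreover $\F_P(\gamma)\ge\F_P(\theta[A])$, then $\F(\theta\lhd\gamma)\ge\F(\theta)$.
\end{lemma}
\begin{proof}
The constraints meeting $A$ are precisely those checked in the definition of $\Sol(P)$, and the others are not affected by the overwriting. Let $b$ be the $\oplus$-sum, at $\theta$, of the weight functions whose scopes avoid $A$. Then $\F(\theta)=\F_P(\theta[A])\oplus b$ and $\F(\theta\lhd\gamma)=\F_P(\gamma)\oplus b$. The last claim follows by monotonicity.
\end{proof}

\subsection{Blocks and Clearable Pairs}

A \emph{block} is either $\Var$ or a $w$-component for some view $w$. The next lemma relates the blocks, which we can compute, to the unknown bags. Given a rooted tree projection and a node $t$, let $V_t$ be the union of the bags in the subtree rooted at $t$, and let $I_t=V_t\setminus\chi(t)$. Let $\K_t$ be the set of $w_t$-components contained in $I_t$. For a leaf, $\K_t$ is empty.

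\begin{lemma}\label{lem:tree}
If \emph{(TP)} holds, then there is a rooted tree projection with at most $n$ nodes. Each of its nodes $t$ satisfies the following.
\begin{enumerate}
\item[(1)] Every $w_t$-component that meets $V_t$ belongs to $\K_t$, and $C\cup\partial C\subseteq V_t$ for every $C\in\K_t$.
\item[(2)] For every $D\in\K_t$ there is a child $c$ of $t$ such that all $w_c$-components meeting $D$ belong to $\K_c$.
\item[(3)] Every child $c$ of $t$ satisfies $I_c\subseteq I_t$, and $I_c\cap V_{c'}=\emptyset$ for every other child $c'$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as some bag is contained in an adjacent bag, contract the edge between them and keep the labels of the larger one. Root the resulting tree. Every node is now the topmost node containing some variable, so there are at most $n$ nodes.

A variable of $I_t$ occurs only in the subtree of a single child $c$ of $t$. All its neighbors therefore lie in $V_c$, and those neighbors that belong to $I_t$ are associated with the same child. A $w_t$-component is connected and avoids $\chi(t)$. Hence, if it meets $V_t$, it is contained in $I_t\cap V_c$ for a single child $c$, and its neighbors lie in $V_c\subseteq V_t$. This proves~(1), and~(2) follows by applying~(1) to $c$. Finally, a variable of $I_c$ occurs only in nodes strictly below $c$, which gives~(3).
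\end{proof}

Property~(2) suggests a relaxation of (TP) that does not mention bags.

\begin{defn}
Let $\Cl_0=\emptyset$. For $i\ge1$, let $\Cl_i$ be the set of blocks $D$ for which there is a view $u$ such that every $u$-component meeting $D$ belongs to $\Cl_{i-1}$. The pair $(G,\V)$ is \emph{clearable} if $\Var\in\Cl_n$.\hfill$\Box$
\end{defn}

\begin{lemma}\label{lem:clear}
Clearability can be decided in polynomial time, and \emph{(TP)} implies that $(G,\V)$ is clearable.
\end{lemma}
\begin{proof}
There are at most $n|\V|+1$ blocks, so the sets $\Cl_i$ can be computed directly. Take the tree projection of Lemma~\ref{lem:tree}. By~(2) and induction on the height $h$ of a node $t$, we have $\K_t\subseteq\Cl_i$ for all $i\ge h$. If $t$ is the root, then $h\le n-1$, and all $w_t$-components belong to $\K_t$ by~(1). Thus $\Var\in\Cl_n$.
\end{proof}

\begin{example}
Let $G$ be a triangle and let the views be its three edges. The blocks other than $\Var$ are the singletons. Each is contained in a view, so it belongs to $\Cl_i$ for all $i\ge1$, and the pair is clearable. There is no tree projection, because some bag would have to contain the whole triangle.\hfill$\lhd$
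\end{example}

\section{Tractability in the Tree Projection Setting}\label{sec:main}

All our results come from one dynamic program, used with different valuation functions and different pruning rules.

\subsection{Algorithm \alg}

Set $\Bd(\Var)=\{\emptyset\}$. For every other block $D$, fix a view $w$ such that $D$ is a $w$-component, and set $\Bd(D)=\{\tau[\partial D]\mid\tau\in R_w\}$. By~\eqref{eq:legal}, every solution $\theta$ satisfies $\theta[\partial D]\in\Bd(D)$. An \emph{entry} is a subproblem $(D,\alpha)$ where $D$ is a block and $\alpha\in\Bd(D)$. There are at most $nN+1$ entries.

The algorithm is shown in Figure~\ref{fig:alg}. In round $i$, it stores a set $\Tab_i(P)\subseteq\Sol(P)$ for every entry $P$. We read $\Tab_i(D,\alpha)$ as empty if $i=0$ or $\alpha\notin\Bd(D)$. To fill an entry $(D,\alpha)$, the algorithm tries every view $u$ and every $\rho\in R_u$. It takes the values on $D\cap u$ from $\rho$, and the remaining values from the sets stored for the $u$-components in the previous round. These components may extend beyond $D$. Their values outside $D$ are ignored, and so are those of $\rho$.

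\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textbf{Input}: an instance and a pruning rule $\reduce$.\\
\textbf{Output}: a set of solutions.\\[1mm]
\textbf{for} $i:=1$ \textbf{to} $n$ \textbf{do}\\
\>\textbf{for each} entry $(D,\alpha)$ \textbf{do}\\
\>\>$M:=\emptyset$;\\
\>\>\textbf{for each} $u\in\V$ and $\rho\in R_u$ \textbf{do}\\
\>\>\>let $C_1,\dots,C_k$ be the $u$-components meeting $D$, in a fixed order;\\
\>\>\>$\sigma:=\alpha\cup\rho[D\cap u]$;\quad $A_0:=\emptyset$;\quad $M_0:=\{\emptyset\}$;\\
\>\>\>\textbf{for} $j:=1$ \textbf{to} $k$ \textbf{do}\\
\>\>\>\>$A_j:=A_{j-1}\cup(D\cap C_j)$;\\
\>\>\>\>$Y_j:=\{\mu\cup\gamma[D\cap C_j]\mid\mu\in M_{j-1},\ \gamma\in\Tab_{i-1}(C_j,\rho[\partial C_j])\}$;\\
\>\>\>\>$M_j:=\reduce((A_j,\sigma[\partial A_j]),\,Y_j)$;\\
\>\>\>$M:=M\cup\{\mu\cup\rho[D\cap u]\mid\mu\in M_k\}$;\\
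\>\>$\Tab_i(D,\alpha):=\reduce((D,\alpha),\,M)$;\\
\textbf{return} $\Tab_n(\Var,\emptyset)$.
\end{tabbing}
\end{minipage}}
\caption{Algorithm \alg.}\label{fig:alg}
\end{figure}

A \emph{pruning rule} $\reduce(P,Y)$ returns a subset of $Y\cap\Sol(P)$. In particular, the output always consists of solutions. The \emph{basic rule} keeps one arbitrary assignment for each maximal element of $\{\F_P(\gamma)\mid\gamma\in Y\cap\Sol(P)\}$.

The calls to $\reduce$ are well defined because $\partial A_j\subseteq\partial D\cup(D\cap u)$. Indeed, a neighbor of $D\cap C_l$ that lies in $D\setminus u$ belongs to $D\cap C_l$ itself. Let $\mathcal P$ be the set of subproblems on which $\reduce$ is called. It depends neither on the round nor on the rule. Each entry contributes itself and at most $nN$ further subproblems, so
\[
|\mathcal P|\le\Lambda:=(nN+1)^2 .
\]

The following terms are used in the analysis. Let $\theta$ be a solution and $D$ a block.
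\begin{itemize}
\item $\theta$ is \emph{$(D,i)$-listed} if $\theta[D]\in\Tab_i(D,\theta[\partial D])$. This depends only on $\theta[D\cup\partial D]$.
\item $\theta$ is \emph{$(D,i)$-ready} if there are a view $u$, a tuple $\rho\in R_u$ and assignments $\gamma_j\in\Tab_{i-1}(C_j,\rho[\partial C_j])$ such that $\theta[D]\subseteq\rho\cup\gamma_1\cup\dots\cup\gamma_k$, where $C_1,\dots,C_k$ are the $u$-components meeting $D$. This depends only on $\theta[D]$.
\item A rule \emph{spares} $\theta$ if every call $\reduce((A,\theta[\partial A]),Y)$ with $\theta[A]\in Y$ keeps $\theta[A]$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $\theta$ be a solution, let $D$ be a block, and let $1\le i\le n$.
\begin{enumerate}
\item[(1)] If, for some view $u$, the solution $\theta$ is $(C,i-1)$-listed for every $u$-component $C$ meeting $D$, then $\theta$ is $(D,i)$-ready.
\item[(2)] If $\theta$ is $(D,i)$-ready and the rule spares $\theta$, then $\theta$ is $(D,i)$-listed.
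\item[(3)] If $\theta$ is $(D,i)$-ready and the basic rule is used, then there is a $(D,i)$-listed solution $\theta'$ that agrees with $\theta$ outside $D$ and satisfies $\F(\theta')\ge\F(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(1), take $\rho=\theta[u]$, which is in $R_u$ by~\eqref{eq:legal}, and $\gamma_j=\theta[C_j]$.

For~(2) and~(3), consider the entry $(D,\theta[\partial D])$ in round $i$, and the iteration for the $u$ and $\rho$ that witness readiness. In this iteration, $\sigma\subseteq\theta$ and $\gamma_j[D\cap C_j]=\theta[D\cap C_j]$ for all $j$. If the rule spares $\theta$, induction on $j$ gives $\theta[A_j]\in M_j$. Thus $\theta[D]\in M$, and the last call keeps it. This proves~(2).

For~(3), we construct solutions $\theta=\theta_0,\theta_1,\dots,\theta_k$ of nondecreasing value such that $\theta_j$ agrees with $\theta$ outside $A_j$ and $\theta_j[A_j]\in M_j$. Suppose that $\theta_{j-1}$ has been constructed. Then
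\[
\theta_{j-1}[A_j]=\theta_{j-1}[A_{j-1}]\cup\gamma_j[D\cap C_j]\in Y_j .
\]
Moreover, $\theta_{j-1}$ agrees with $\sigma$ on $\partial A_j$. By Lemma~\ref{lem:exchange}, $\theta_{j-1}[A_j]\in\Sol(P)$ for $P=(A_j,\sigma[\partial A_j])$. The basic rule therefore keeps some $\mu$ with $\F_P(\mu)\ge\F_P(\theta_{j-1}[A_j])$. By the same lemma, $\theta_j=\theta_{j-1}\lhd\mu$ is as required. Finally, $\theta_k[D]\in M$ and $\theta_k[\partial D]=\theta[\partial D]$. One more exchange, with an element of $\Tab_i(D,\theta[\partial D])$, gives $\theta'$.
\end{proof}

\subsection{Promise Tractability}

Under (TP), the basic rule suffices, however it breaks ties. We show this by improving a solution one subtree at a time until it appears in the table.

\begin{theorem}\label{thm:promise}
Let $\F$ have width at most $q$. With the basic rule, \alg\ evaluates $O(n^3N^2q^2)$ assignments and runs in time polynomial in $\size$ and $q$. If \emph{(TP)} holds, its output is a cover.
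\end{theorem}
\begin{proof}
The basic rule returns at most $q$ assignments. In each of the $n$ rounds, each of the at most $nN+1$ entries causes at most $nN$ calls on sets of size at most $q^2$, and one call on a set of size at most $Nq$. The bounds follow.

Assume (TP), and take the tree projection of Lemma~\ref{lem:tree}. We prove the following statement by induction on the height $h$ of a node $t$.
\begin{quote}
For every $i$ with $h\le i\le n$ and every solution $\theta$, there is a solution $\theta'$ with $\F(\theta')\ge\F(\theta)$ that agrees with $\theta$ outside $I_t$ and is $(D,i)$-listed for all $D\in\K_t$.
\end{quote}
For a leaf, take $\theta'=\theta$. Otherwise $i\ge1$, and we apply the inductive hypothesis, with $i-1$, to the children of $t$ one after the other. The step for a child $c$ changes only variables in $I_c\subseteq I_t$. By Lemma~\ref{lem:tree}(1) and~(3), it does not change $C\cup\partial C$ when $C\in\K_{c'}$ for another child $c'$. We thus obtain a solution $\bar\theta$, at least as good as $\theta$, that is $(C,i-1)$-listed for all children $c$ and all $C\in\K_c$ simultaneously.

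By Lemma~\ref{lem:tree}(2) and Lemma~\ref{lem:step}(1), $\bar\theta$ is $(D,i)$-ready for every $D\in\K_t$. Apply Lemma~\ref{lem:step}(3) to these blocks one after the other. The step for $D$ changes only variables in $D\subseteq I_t$. For any other $w_t$-component $D'$, the set $D'\cup\partial D'\subseteq D'\cup w_t$ is disjoint from $D$. Hence the current solution stays ready for the blocks not yet treated, and stays listed for those already treated. This completes the induction.

Now let $t$ be the root and $i=n-1$. All $w_t$-components belong to $\K_t$, so the resulting solution is $(\Var,n)$-ready by Lemma~\ref{lem:step}(1). By Lemma~\ref{lem:step}(3), the output contains a solution at least as good as $\theta$.
\end{proof}

\subsection{Computing Certified Solutions}

Theorem~\ref{thm:promise} gives no way of noticing that (TP) fails. We therefore turn to the condition that we can test. On a clearable pair, we no longer know that repairs in different places leave each other intact. Instead, we follow a solution that never needs to be repaired.

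Call a solution $\theta$ \emph{isolated} if no other solution $\theta'$ satisfies $\F(\theta')\ge\F(\theta)$.

\begin{lemma}\label{lem:survive}
Let $(G,\V)$ be clearable. The output of \alg\ contains every solution that the rule spares. With the basic rule, it contains every isolated solution.
\end{lemma}
\begin{proof}
Suppose that $\theta$ is spared. By Lemma~\ref{lem:step}(1) and~(2) and induction on $i$, it is $(D,i)$-listed for every $D\in\Cl_i$. The first claim follows since $\Var\in\Cl_n$.

If the basic rule discards $\theta[A]$ in a call on $P=(A,\theta[\partial A])$, then it keeps some $\gamma\ne\theta[A]$ with $\F_P(\gamma)\ge\F_P(\theta[A])$. By Lemma~\ref{lem:exchange}, the solution $\theta\lhd\gamma$ shows that $\theta$ is not isolated. So the basic rule spares every isolated solution.
\end{proof}

For strict weight structures, lexicographic tie-breaking produces the isolated solutions that we need, as it does for additive weights in~\cite{ACPRS21}.

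\begin{proposition}\label{prop:strict}
Let $(G,\V)$ be clearable, and let $\F$ have width at most $q$ over a strict weight structure. Then a cover can be computed deterministically in time polynomial in $\size$ and $q$.
\end{proposition}
\begin{proof}
Equip $\D\times\mathbb Z$ with the componentwise operation, and let $(a,x)\le(b,y)$ if $a<b$, or if $a=b$ and $x\le y$. By strictness, this is a weight structure. The map $\ell(\theta)=\sum_{j}d^{\,j-1}\theta(X_j)$ is injective. The valuation function $(\F,\ell)$ is the sum of the functions $(f_i,0)$ and of $n$ unary functions. Its width is at most $q$, because pairs with equal or comparable first coordinates are comparable.

For each maximal value $a$ of $\F$, the solution of value $a$ with the largest $\ell$ is isolated for $(\F,\ell)$. By Lemma~\ref{lem:survive}, running \alg\ on this variant with the basic rule returns all these solutions.
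\end{proof}

\begin{example}\label{ex:ties}
Strictness is needed in this construction. For $\oplus=\min$ we have $(1,1)<(2,0)$. Combining both sides with $(0,0)$ gives $(0,1)$ and $(0,0)$, so the inequality is reversed.\hfill$\lhd$
\end{example}

For a general operator, we keep the tie-breaker as a separate criterion. A \emph{random score with range $L$} is a map $r:\Var\times\U\to\{1,\dots,L\}$ whose values are independent and uniform. The score $r(\gamma)$ of an assignment is the sum of the scores of its pairs. We take $L$ to be a power of two, so that $r$ can be sampled with fair coins.

Give $\D\times\mathbb Z$ the componentwise operation and the \emph{componentwise} order. This is always a weight structure. If $\F$ has width at most $q$, then $(\F,r)$ has width at most $q(nL+1)$, since an antichain contains at most $q$ pairs with the same second coordinate.

\begin{proposition}\label{prop:mc}
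Let $(G,\V)$ be clearable, let a bound $q$ on the width of $\F$ be given, and let $0<\delta<1$. In time polynomial in $\size$, $q$ and $1/\delta$, one can compute a set of solutions that is a cover with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Draw a random score $r$ whose range $L$ is the least power of two that is at least $qnd/\delta$. Run \alg\ with the basic rule on $(\F,r)$. There are at most $q$ maximal values of $\F$. By the isolation lemma and a union bound, with probability at least $1-\delta$ each of them is attained by a unique solution of maximum score. These solutions are isolated for $(\F,r)$, so Lemma~\ref{lem:survive} applies.
\end{proof}

This procedure may miss an optimum without noticing. To remove the error, we use it only to find witnesses for discarding assignments. For $\gamma,\gamma'\in\Sol(P)$, say that $\gamma'$ \emph{beats} $\gamma$ if
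\[
\F_P(\gamma')\ge\F_P(\gamma)\qquad\text{and}\qquad r(\gamma')>r(\gamma).
\]
The second inequality is strict. As we shall see, this makes it safe to discard beaten assignments for every $r$. The next lemma, proved in the Appendix, shows that few assignments are unbeaten.

\begin{lemma}\label{lem:few}
Let $\F$ have width at most $q$, let $P$ be a fixed subproblem, and let $r$ be a random score with range $L$. With probability at least $1-4qn^3d^2/L$, at most $qnL$ members of $\Sol(P)$ are beaten by no member of $\Sol(P)$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given an instance and a bound $q$ on the width of its valuation function, behaves as follows.
\begin{enumerate}
\item[(1)] If $(G,\V)$ is not clearable, it answers \texttt{FAIL} in deterministic polynomial time. In this case \emph{(TP)} does not hold.
\item[(2)] Otherwise, it outputs a cover. The output is correct for all outcomes of its random choices, and the expected running time is polynomial in $\size$ and $q$.
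\end{enumerate}
If the weight structure is strict, the algorithm can be taken to be deterministic.
\end{theorem}
\begin{proof}
Part~(1) is Lemma~\ref{lem:clear}, and the last sentence follows from Proposition~\ref{prop:strict}. Assume that $(G,\V)$ is clearable.

\smallskip\noindent\emph{Preprocessing.}
Call a subproblem $P=(A,\alpha)$ \emph{extendable} if some solution contains $\alpha$. We decide this deterministically for every $P\in\mathcal P$. To do so, we fix $\alpha$ by unary constraints and apply Proposition~\ref{prop:strict} with the one-element weight structure. If $P$ is extendable, then by Lemma~\ref{lem:exchange}
\begin{equation}\label{eq:ext}
\Sol(P)=\{\theta[A]\mid\theta\text{ is a solution and }\alpha\subseteq\theta\}.
\end{equation}

\smallskip\noindent\emph{One trial.}
Let $L$ be the least power of two that is at least $16\Lambda qn^3d^2$. The algorithm repeats the following trial, with fresh randomness, until some trial does not abort.
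\begin{enumerate}
\item[(a)] Draw a random score $r$ with range $L$.
\item[(b)] For each extendable $P=(A,\alpha)\in\mathcal P$, form the variant in which $\alpha$ is fixed by unary constraints and the value of a solution $\theta$ is $(\F_P(\theta[A]),r(\theta[A]))$, ordered componentwise. Its weight functions are the pairs $(f_i,0)$ whose scopes meet $A$, and one unary function for each variable in $A$. Its width is at most $q(nL+1)$. Apply Proposition~\ref{prop:mc} with $\delta=1/(4\Lambda)$ and with new random choices. Let $Q_P$ be the set of restrictions to $A$ of the solutions returned. By~\eqref{eq:ext}, $Q_P\subseteq\Sol(P)$.
\item[(c)] Run \alg\ on the original instance with the following rule. If $P$ is not extendable, then $\reduce(P,Y)$ is empty. Otherwise, it consists of \emph{all} members of $Y\cap\Sol(P)$ that are beaten by no member of $Q_P$. Abort if some call returns more than $qnL$ assignments. If no call does, output the result of the run.
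\end{enumerate}
All sets built in a trial have polynomial size. So a trial always takes time polynomial in $\size$ and $q$.

\smallskip\noindent\emph{A trial that does not abort outputs a cover.}
Fix any $r$ and any sets $Q_P\subseteq\Sol(P)$. Let $a$ be a maximal value, and let $\theta$ have maximum score among the solutions of value $a$. Consider a call on $P=(A,\theta[\partial A])$. This subproblem is extendable, and $\theta[A]\in\Sol(P)$. Suppose that some $\gamma\in Q_P$ beats $\theta[A]$. By Lemma~\ref{lem:exchange}, $\theta\lhd\gamma$ is a solution of value at least $a$, hence exactly $a$. Its score exceeds that of $\theta$, a contradiction. Thus the rule spares $\theta$, and $\theta$ is in the output by Lemma~\ref{lem:survive}. Since the output consists of solutions and attains every maximal value, it is a cover.

\smallskip\noindent\emph{A trial aborts with probability at most $1/2$.}
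The set $\mathcal P$ does not depend on $r$ and has at most $\Lambda$ members. By Lemma~\ref{lem:few} and a union bound, with probability at least $3/4$ every $P\in\mathcal P$ has at most $qnL$ assignments that are unbeaten in $\Sol(P)$. Also, for every $r$, with probability at least $3/4$ all the calls in step~(b) return covers of their variants.

Suppose that both events occur. Let $P$ be extendable, and let $\gamma\in\Sol(P)$ be beaten by some $\gamma'\in\Sol(P)$. By~\eqref{eq:ext} and the cover property, there is $\gamma''\in Q_P$ with $\F_P(\gamma'')\ge\F_P(\gamma')$ and $r(\gamma'')\ge r(\gamma')$. Then $\gamma''$ beats $\gamma$. Hence the rule keeps only assignments that are unbeaten in the whole of $\Sol(P)$, and the trial does not abort.

The expected number of trials is therefore at most two.
\end{proof}

\subsection{Results for \Max, \TopK\ and Several Criteria}

We first specialize the theorems to the setting of~\cite{GGS17}.

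\begin{cor}\label{cor:total}
Let the weights be totally ordered, and let the number of weight functions be arbitrary.
\begin{enumerate}
\item[(1)] Under \emph{(TP)}, \Max\ can be solved in deterministic polynomial time, and \TopK\ with deterministic polynomial delay.
\item[(2)] There are zero-error algorithms that either disprove \emph{(TP)} before producing any output, or solve \Max\ in expected polynomial time and \TopK\ with expected polynomial delay.
\item[(3)] The algorithms in~\emph{(2)} can be made deterministic if the weight structure is strict, if $|\D|$ is polynomial in $\size$, or if $\oplus$ is $\min$, $\max$, multiplication of nonnegative rationals, or the truncated sum $\min\{B,a+b\}$ on $\{0,\dots,B\}$.
\end{enumerate}
\end{cor}
\begin{proof}
For \Max, parts~(1) and~(2) and the strict case of~(3) are Theorems~\ref{thm:promise} and~\ref{thm:main} with $q=1$. If $|\D|$ is polynomial, replace the order by equality. The resulting structure is vacuously strict, and the width is at most $|\D|$. A cover then contains a solution for every attainable value, and we choose the best.

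In the remaining cases, we optimize a strict, totally ordered valuation function $\F'$ with the same scopes, such that $\F'(\theta)\le\F'(\theta')$ implies $\F(\theta)\le\F(\theta')$. Such refinements are standard; see, e.g.,~\cite{SFV95}. For the truncated sum, use the ordinary sum. For products, use minus the number of zero factors, followed lexicographically by the product of the nonzero factors. For $\min$ and $\max$, use multisets of weights under multiset union. In the case of $\min$, two multisets are compared at the least weight whose multiplicities differ, and the smaller multiplicity wins. In the case of $\max$, they are compared at the greatest such weight, and the larger multiplicity wins.

For \TopK, we use Lawler's procedure~\cite{L72}, as in~\cite{GGS17}. A \emph{cell} is a set of assignments to $O$ given by one set of allowed values for each variable. Optimizing within a cell is an instance of \Max\ on a variant, so neither (TP) nor clearability is affected. We maintain a heap of disjoint cells, each stored with an optimal solution and keyed by its value. Cells with no solution are dropped. We start with the cell of all assignments.

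At each step, remove the best cell, with its solution $\theta$, and output $\theta[O]$. The rest of that cell is the disjoint union of at most $|O|$ cells. The $j$th one fixes the first $j-1$ variables of $O$ as in $\theta$ and excludes the value of $\theta$ on the $j$th variable. Solve these cells and insert them. The heap always partitions the restrictions not yet output, so the order of the output is correct. It holds at most $d^n$ cells. Thus a step takes at most $n$ calls to \Max\ and polynomially many comparisons.
\end{proof}

\begin{remark}
In the setting of~\cite{GGS17}, our algorithm for \Max\ can be run in lockstep with theirs, stopping as soon as one of them finishes. The combination has expected polynomial running time and retains their worst-case fixed-parameter bound.
\end{remark}

Partial orders allow several criteria to be treated together.

\begin{cor}\label{cor:multi}
Fix an integer $c$. Let $\F$ be a sum of weight functions with values in $\{-W,\dots,W\}^c\times\mathbb Q$, where the first $c$ coordinates are integers. There is a deterministic algorithm, polynomial in $\size$ and $W$, that either disproves \emph{(TP)} or does the following: for every vector attained by a solution in the first $c$ coordinates, it returns a solution that attains this vector and maximizes the last coordinate.
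\end{cor}
\begin{proof}
On $\mathbb Z^c\times\mathbb Q$, let $(a,x)\le(b,y)$ if $a=b$ and $x\le y$. With addition, this is a strict weight structure, and $\F$ has width at most $(2mW+1)^c$. Apply Theorem~\ref{thm:main}.
\end{proof}

The output contains the Pareto front of the $c+1$ criteria. It also gives the optimum under any efficiently testable side condition on the first $c$ totals, such as a budget or an exact cardinality. These side conditions need not be covered by a view. For exact totals, the dependence on $W$ cannot be made polynomial in $\log W$ unless $\mathrm P=\mathrm{NP}$, since \textsc{Subset Sum} is the case in which $G$ has no edges.

\section{Further Related Work}\label{sec:related}

\paragraph{Containers and Carvers}
The idea of storing partial solutions for the components of each candidate separator, and of assembling them from the components of another separator, is that of the container method~\cite{ACPRS21}. Chudnovsky, McCarty, Pilipczuk, Pilipczuk and Rz\k{a}\.zewski~\cite{CMPPR24} generalized containers to \emph{carvers}, and they identify consistent tie-breaking as a main technical difficulty. Both papers concern induced subgraphs with additive vertex weights. For sums, Proposition~\ref{prop:strict} should be seen as an adaptation of their technique to views. Our contribution lies in Theorem~\ref{thm:promise}, which holds with arbitrary tie-breaking, and in Theorem~\ref{thm:main}, which certifies the result without strictness.

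\paragraph{Linear Relaxations}
For sums of rational costs, the Sherali--Adams hierarchy solves valued CSPs of bounded treewidth without a decomposition. Carbonnel, Romero and \v{Z}ivn\'y~\cite{CRZ18} characterized its power, also up to valued equivalence, which we do not consider. That approach needs an additive objective. Additivity cannot be assumed for a general operator: there are totally ordered commutative monoids that are not quotients of any totally ordered free commutative monoid~\cite{EKMMW01}.

\paragraph{Games}
Clearability is a variant of the non-monotone Robber and Marshal game~\cite{GLS03}, in which the marshal holds the old view until the new one is in place. Lemma~\ref{lem:clear} adapts the known observation that generalized hypertree decompositions yield non-monotone winning strategies; see~\cite{AGG07}. Greco and Scarcello~\cite{GS17b} used greedy non-monotone strategies to define an efficiently recognizable \emph{subclass} of the pairs that have a tree projection. The clearable pairs form an efficiently recognizable proper \emph{superclass}, and Theorem~\ref{thm:main} solves every instance in it.

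\paragraph{Random Scores}
Proposition~\ref{prop:mc} is an application of the isolation lemma~\cite{MVV87}. Beier, R\"oglin and V\"ocking~\cite{BRV07} bounded the expected number of Pareto optima when one criterion is arbitrary and the other is a random linear function. Part~(1) of Lemma~\ref{lem:records} below is a discrete version of their argument. Part~(2) combines it with the argument behind the isolation lemma.

\section{Conclusion}\label{sec:conclusion}

The existence of a tree projection covering the constraints and the weight functions suffices for polynomial-time optimization over any totally ordered weight structure, however many weight functions there are. Without the promise, correct answers are obtained in expected polynomial time. It remains open whether this last step can be made deterministic for every operator. It would also be interesting to know whether solutions can be counted in polynomial time under (TP). Our exchanges preserve optimal values but not multiplicities, so they do not answer this question.

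\begin{thebibliography}{99}

\bibitem{ACPRS21}
T.~Abrishami, M.~Chudnovsky, M.~Pilipczuk, P.~Rz\k{a}\.zewski, and P.~Seymour.
Induced subgraphs of bounded treewidth and the container method.
In \emph{Proc.\ of SODA'21}, 2021. arXiv:2003.05185.

\bibitem{AGG07}
I.~Adler, G.~Gottlob, and M.~Grohe.
Hypertree width and related hypergraph invariants.
\emph{European Journal of Combinatorics}, 28(8):2167--2181, 2007.

\bibitem{BRV07}
R.~Beier, H.~R\"oglin, and B.~V\"ocking.
The smoothed number of Pareto optimal solutions in bicriteria integer optimization.
In \emph{Proc.\ of IPCO'07}, pages 53--67, 2007.

\bibitem{BMR97}
S.~Bistarelli, U.~Montanari, and F.~Rossi.
Semiring-based constraint satisfaction and optimization.
\emph{Journal of the ACM}, 44(2):201--236, 1997.

\bibitem{CRZ18}
C.~Carbonnel, M.~Romero, and S.~\v{Z}ivn\'y.
The complexity of general-valued CSPs seen from the other side.
In \emph{Proc.\ of FOCS'18}, 2018. arXiv:1710.03148.

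\bibitem{CD05}
H.~Chen and V.~Dalmau.
Beyond hypertree width: Decomposition methods without decompositions.
In \emph{Proc.\ of CP'05}, pages 167--181, 2005.

\bibitem{CMPPR24}
M.~Chudnovsky, R.~McCarty, M.~Pilipczuk, M.~Pilipczuk, and P.~Rz\k{a}\.zewski.
Sparse induced subgraphs in $P_6$-free graphs.
In \emph{Proc.\ of SODA'24}, 2024. arXiv:2307.07330.

\bibitem{D50}
R.P.~Dilworth.
A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics}, 51(1):161--166, 1950.

\bibitem{EKMMW01}
K.~Evans, M.~Konikoff, J.J.~Madden, R.~Mathis, and G.~Whipple.
Totally ordered commutative monoids.
\emph{Semigroup Forum}, 62:249--278, 2001.

\bibitem{GS84}
N.~Goodman and O.~Shmueli.
The tree projection theorem and relational query processing.
\emph{Journal of Computer and System Sciences}, 28(1):60--79, 1984.

\bibitem{GGS09}
G.~Gottlob, G.~Greco, and F.~Scarcello.
Tractable optimization problems through hypergraph-based structural restrictions.
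In \emph{Proc.\ of ICALP'09}, pages 16--30, 2009.

\bibitem{GGS17}
G.~Gottlob, G.~Greco, and F.~Scarcello.
Tree projections and constraint optimization problems: Fixed-parameter tractability and parallel algorithms.
arXiv:1711.05216, 2017.

\bibitem{GLS03}
G.~Gottlob, N.~Leone, and F.~Scarcello.
Robbers, marshals, and guards: Game theoretic and logical characterizations of hypertree width.
\emph{Journal of Computer and System Sciences}, 66(4):775--808, 2003.

\bibitem{GMS09}
G.~Gottlob, Z.~Mikl\'os, and T.~Schwentick.
Generalized hypertree decompositions: NP-hardness and tractable variants.
\emph{Journal of the ACM}, 56(6):1--32, 2009.

\bibitem{GS17}
G.~Greco and F.~Scarcello.
The power of local consistency in conjunctive queries and constraint satisfaction problems.
\emph{SIAM Journal on Computing}, 46(3):1111--1145, 2017.

\bibitem{GS17b}
G.~Greco and F.~Scarcello.
Greedy strategies and larger islands of tractability for conjunctive queries and constraint satisfaction problems.
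\emph{Information and Computation}, 252:201--220, 2017.

\bibitem{KDLD05}
K.~Kask, R.~Dechter, J.~Larrosa, and A.~Dechter.
Unifying tree decompositions for reasoning in graphical models.
\emph{Artificial Intelligence}, 166(1-2):165--193, 2005.

\bibitem{L72}
E.L.~Lawler.
A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem.
\emph{Management Science}, 18(7):401--405, 1972.

\bibitem{MVV87}
K.~Mulmuley, U.V.~Vazirani, and V.V.~Vazirani.
Matching is as easy as matrix inversion.
\emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{SFV95}
T.~Schiex, H.~Fargier, and G.~Verfaillie.
Valued constraint satisfaction problems: Hard and easy problems.
In \emph{Proc.\ of IJCAI'95}, pages 631--637, 1995.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:few}}

Fix a sequence $\gamma_1,\dots,\gamma_s$ of distinct assignments to the same nonempty set $A\subseteq\Var$, and let $r$ be a random score with range $L$. Call $\gamma_i$ a \emph{record} if $r(\gamma_i)>r(\gamma_j)$ for all $j<i$, and a \emph{weak record} if $r(\gamma_i)\ge r(\gamma_j)$ for all $j<i$. All scores lie in $\{1,\dots,nL\}$. The assignments are subsets of $E=A\times\U$, where $|E|\le nd$, and none of them contains another.

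\begin{lemma}\label{lem:records}
For every such sequence:
\begin{enumerate}
\item[(1)] the expected number of records is at most $1+n^2d$;
\item[(2)] with probability at least $1-4n^3d^2/L$, every weak record is a record.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $x\in\{1,\dots,nL\}$ and $e\in E$, let $B_{x,e}$ be the event that there are two consecutive records $\gamma,\gamma^+$ with $r(\gamma)=x$ and $e\in\gamma\setminus\gamma^+$. Distinct records have distinct scores. So the number of records is at most one plus the number of events $B_{x,e}$ that occur.

Fix all values of $r$ except $r(e)$. If $B_{x,e}$ occurs, then $\gamma^+$ is the first member of the sequence with score greater than $x$. In particular, it is the first member that avoids $e$ and has score greater than $x$. This identifies $\gamma^+$ independently of $r(e)$. The largest score of a member that precedes $\gamma^+$ and contains $e$ then has the form $b+r(e)$, where $b$ does not depend on $r(e)$. If $B_{x,e}$ occurs, this largest score equals $x$, because $\gamma$ attains $x$ and no member before $\gamma^+$ exceeds it. Hence at most one value of $r(e)$ causes $B_{x,e}$, and $\Pr[B_{x,e}]\le1/L$. Summing over $x$ and $e$ gives the bound.

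\smallskip
(2) Fix $e\in E$, and split the sequence into the subsequence avoiding $e$ and the subsequence containing $e$. For every $i$ such that $\gamma_1,\dots,\gamma_i$ includes members of both, put
\begin{align*}
g_0(i)&=\max\{r(\gamma_l)\mid l\le i,\ e\notin\gamma_l\},\\
g_1(i)&=\max\{r(\gamma_l)-r(e)\mid l\le i,\ e\in\gamma_l\}.
\end{align*}
Let $Z_e$ be the set of all the differences $g_0(i)-g_1(i)$. It is independent of $r(e)$. The pair $(g_0(i),g_1(i))$ becomes defined, or changes, only at a record of one of the two subsequences. Applying~(1) to each of them gives $\mathbb E\,|Z_e|\le2(1+n^2d)$. Therefore
\[
\Pr[r(e)\in Z_e]\le 2(1+n^2d)/L .
\]

Now suppose that $\gamma_i$ is a weak record but not a record. Then there is $j<i$ such that $r(\gamma_j)=r(\gamma_i)=\max_{l\le i}r(\gamma_l)$. For any $e\in\gamma_i\setminus\gamma_j$, we get $g_0(i)=g_1(i)+r(e)$, that is, $r(e)\in Z_e$. By a union bound over $e$, this happens with probability at most $2nd(1+n^2d)/L\le4n^3d^2/L$.
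\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
By Dilworth's theorem, the values of $\F_P$ on $\Sol(P)$ can be partitioned into at most $q$ chains. For each chain, list the members of $\Sol(P)$ whose values lie in it, in nonincreasing order of value. Fix these sequences before drawing $r$.

An unbeaten assignment is a weak record of its sequence, since an earlier member with a larger score would beat it. By Lemma~\ref{lem:records}(2) and a union bound, with probability at least $1-4qn^3d^2/L$ all weak records of all the sequences are records. The records of one sequence have distinct scores in $\{1,\dots,nL\}$. In that event, there are at most $qnL$ unbeaten assignments.
\end{proof}

\end{document}
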